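# A Server-Count Threshold for Approximate Minimax-Q Defense of Parallel Server Systems in Light Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximate minimax-Q (AMQ) algorithm that Zhan and Jin proposed for defending parallel servers against misrouting attacks. Their convergence theorem restricts neither the discount factor $\gamma$ nor the number $m$ of servers. We show that it is false for every $\gamma\in(0,1)$, and that the algorithm fails with their own features and behavior policy.

Our main example has identical servers in light traffic, small action costs, and very rare exploratory attacks. It uses their quadratic features, averaged over routing ties. Let $J=\gamma\big(1+(m-1)\frac{1-\gamma}{1+\gamma}\big)$. The projected Bellman equation has a solution if $J<e+\sqrt e$, and none if $J>\max\{e+\sqrt e,\,1/(1-\gamma)\}$. The threshold is therefore exact for $\gamma\le0.77$. For $\gamma<1/3$ and nonincreasing Robbins–Monro learning rates, the weights converge almost surely below the threshold and are almost surely unbounded above it. At $\gamma=1/4$, the algorithm converges with 28 servers, to about 61 times the true value, and diverges with 29. A second example, for $\gamma\le1/2$, shows that the equation can also be unsolvable for their affine features with ties resolved by server index.

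## I. Introduction

### A. Motivation

An attacker who corrupts a dispatcher can send jobs to the longest queue instead of the shortest. Protection is costly, so the defender faces a Markov game on an unbounded state space [3]. Zhan and Jin [1] learn this game by combining minimax-Q learning [2] with polynomial features of the queue lengths after routing. Their behavior policy explores less as the queues grow, which keeps the traffic stable. Their Theorem 1 asserts that the weights converge almost surely to a solution of the projected Bellman equation.

The proof has a gap. It writes the mean update as $h_1-h_2$ and bounds the Lipschitz constants of the two parts by $\gamma$ and $1$. It then concludes that the distance to equilibrium has growth rate at most $\gamma-1$, whereas these bounds give only $\gamma+1$.

One might hope to repair the theorem by keeping to the proposed features and behavior policy, by assuming a light load, or by taking $\gamma$ below a small constant. We show that these restrictions do not suffice even together. In the regime of our example, the admissible discount factor shrinks like $(e+\sqrt e)/m$.

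### B. Related work

Divergence of linear value approximation has been known since Baird [4] and Tsitsiklis and Van Roy [5]. Boyan and Moore [6] observed it experimentally with polynomial regression, and Gordon [7] traced it to approximators that exaggerate differences. That effect is one ingredient of our example. De Farias and Van Roy [8] showed that a projected Bellman equation may have no solution.

The closest recent result is due to Mehta and Meyn [9]. They classify Q-learning with one nonnegative feature and a fixed behavior policy, and construct a feature for which no solution exists. Our fixed-point equation eventually reduces to a scalar equation of the same type. Here, however, the features and the form of the behavior policy are prescribed by [1], and the approximation space has dimension $2m+3$. The reduction, both for equilibria and for the global dynamics, is the main work.

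Sufficient conditions for convergence of linear Q-learning appear in [10]–[13]. They are stated through matrices built from the features and the sampling distribution, and have not been evaluated for this game. Ayesta et al. [14] show that Q-learning can destabilize the state of an infinite-state system. In our examples the queues are stable and the weights fail.

To pass between the iterates and their ordinary differential equation (ODE), we use the rescaling of Borkar and Meyn [15] in the subsequence form of Liu, Chen, and Zhang [16]. Separating fast and slow variables is also standard [17]. Here the separation comes from visit frequencies, since the algorithm has a single learning rate.

### C. Our contributions

We prove the following.

1. For the quadratic features in the light-traffic regime of Assumption 2, the projected Bellman equation has no solution once $m$ is large enough, for each $\gamma\in(0,1)$. We find the exact threshold for $\gamma\le0.77$ and the error of a solution below it (Theorem 1).
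2. In the same regime and for $\gamma<1/3$, this threshold separates almost sure convergence from almost sure unboundedness, from every initial condition (Theorem 2).
3. For $\gamma\le1/2$, a second example gives nonexistence for the affine features, with a different tie rule and without small action costs (Theorem 3).

Section II fixes the model. Section III states the results and proves the first two. Section IV evaluates the threshold, and Section V concludes. The Appendix proves Theorem 3.

## II. Model and Algorithm

### A. System and players

Jobs arrive in a Poisson stream of rate $\lambda$ to $m$ exponential servers of rates $\mu_i$. The state $x\in\mathbb Z_{\ge0}^m$ lists the queue lengths. After each transition, the attacker chooses $a\in\{0,1\}$ and the defender chooses $b\in\{0,1\}$. An arrival joins a longest queue if $(a,b)=(1,0)$, and a shortest queue otherwise. The choice among tied queues is uniform. Let $\theta_i(x,a,b)$ be the probability that the arrival joins queue $i$.

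We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector, and $t^\pm=\max\{\pm t,0\}$.

### B. Security game

Attack and defense cost $c_1$ and $c_2$ per unit time. As in [1, Definition 1], the game is played on the embedded jump chain, and the attacker's reward is a function of the current state and actions:

$$
r(x,a,b)=\frac{\|x\|_1-c_1a+c_2b}{\lambda+\sum_{i:x_i>0}\mu_i}. \tag{1}
$$

Rewards are discounted by $\gamma$ per transition. The equilibrium action value function is $Q^*$.

### C. Function approximation

Let $\delta_i(x,a,b)$ indicate that queue $i$ is the one an arrival would join. The approximator AMQ2 of [1] gives server $i$ the features

$$
1,\qquad x_i+\delta_i,\qquad (x_i+\delta_i)^2,\qquad a,\qquad b, \tag{2}
$$

with weights $w_{i,1},\dots,w_{i,5}$. AMQ1 omits the square.

The value of $\delta_i$ at ties is not specified in [1]. For AMQ2 we average (2) over the uniform tie-breaking of the model. The second and third features then become $y_i$ and $y_i+2\psi_i$, where

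$$
y_i=x_i+\theta_i,\qquad \psi_i=\binom{x_i}{2}+x_i\theta_i .
$$

For AMQ1 we keep $\delta_i\in\{0,1\}$ and select the tied queue of lowest index.

Collecting repeated features, an AMQ2 function is

$$
\begin{aligned}
Q(x,a,b)&=c+\sum_i(p_iy_i+s_i\psi_i)+ua+vb\\
&=f(x)+ua+vb+a(1-b)D(x).
\end{aligned} \tag{3}
$$

Here $p_i=w_{i,2}+w_{i,3}$, $s_i=2w_{i,3}$, $f(x)=Q(x,0,0)$, and

$$
D(x)=\sum_i\big(\theta_i(x,1,0)-\theta_i(x,0,0)\big)(p_i+s_ix_i).
$$

Let $z=(c,(p_i),(s_i),u,v)\in\mathbb R^{2m+3}$.

Let $V(x)$ be the value of the matrix game $Q(x,\cdot,\cdot)$. Then

$$
V(x)=f(x)+\operatorname{val}\begin{pmatrix}0&v\\u+D(x)&u+v\end{pmatrix}
=f(x)+u^+-v^--g(D(x)), \tag{4}
$$

which defines $g=g(\,\cdot\,;u,v)$. The function $g$ is nonincreasing and 1-Lipschitz, and $g(0)=0$. The pure strategies $a=0$ and $b=1$ show that $-v^+\le g\le u^+$. If $v=0$, then $g(D)=\min\{u^+,D^-\}$.

### D. Learning algorithm

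We use the behavior pair of [1, Eq. (10)]. With $q=e^{-1/2}$,

$$
\alpha(1|x)=C_0\,q^{\|x\|_1},\qquad
\beta(0|x)=\begin{cases}q^{\|x\|_1},&x\ne0,\\ 1/2,&x=0.\end{cases} \tag{5}
$$

All sufficiently small $C_0>0$ are allowed in [1]. For the feature vector $\phi$, the AMQ update is

$$
w_{k+1}=w_k+\eta_k\,\phi(x_k,a_k,b_k)\big(r(x_k,a_k,b_k)+\gamma V_{w_k}(x_{k+1})-Q_{w_k}(x_k,a_k,b_k)\big). \tag{6}
$$

Copies of a feature receive equal increments. Hence $w_k$ converges, or is bounded, exactly when the same is true of $z_k$.

**Assumption 1.** The rates $\eta_k>0$ are deterministic and nonincreasing, with $\sum\eta_k=\infty$ and $\sum\eta_k^2<\infty$.

To study large weights, we multiply the reward by a parameter $\xi\ge0$. Put

$$
\Delta=\xi r(x,a,b)+\gamma V(x')-Q(x,a,b),\qquad
\langle\chi\rangle=\mathbb E[\chi(x,a,b)\Delta],
$$

where $(x,a,b,x')$ is a stationary transition of the jump chain under (5). These quantities are positively homogeneous in $(z,\xi)$. The projected Bellman equation is

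$$
\langle\phi\rangle=0\quad\text{with }\xi=1. \tag{7}
$$

**Assumption 2 (light traffic).** For a small parameter $\varepsilon>0$,

$$
m\ge3,\qquad \mu_i=1,\qquad 0<\lambda\le\varepsilon,\qquad 0<c_1,c_2\le\varepsilon\lambda,\qquad 0<C_0\le\varepsilon\lambda^m .
$$

In Section III, $m$ and $\gamma$ are fixed. Unless stated otherwise, $o(1)$ refers to $\varepsilon\to0$, uniformly over the parameters in Assumption 2.

## III. Convergence Analysis

Define

$$
A=(m-1)\frac{1-\gamma}{1+\gamma},\qquad J=\gamma(A+1),\qquad K=e+\sqrt e,\qquad \tau=\frac1K=\frac{q^2}{1+q}. \tag{8}
$$

**Theorem 1.** *Consider AMQ2 with averaged ties and the behavior pair (5). Let $\gamma\in(0,1)$, and let Assumptions 1 and 2 hold with $\varepsilon$ sufficiently small in terms of $m$ and $\gamma$.*

*(i) If $J>\max\{K,1/(1-\gamma)\}$, then (7) has no solution. From every initial condition, $w_k$ converges with probability zero.*

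*(ii) If $J<K$, then (7) has a solution $w^*$ such that, for $x\in\{0,e_1,\dots,e_m\}$ and $b\in\{0,1\}$,*

$$
\frac{Q_{w^*}(x,0,b)}{Q^*(x,0,b)}=\frac{K-\gamma}{K-J}+o(1). \tag{9}
$$

The two thresholds coincide when $\gamma\le1-\tau=0.771\ldots$. The triples in (9) carry stationary probability $1-o(1)$.

**Theorem 2.** *In the setting of Theorem 1, suppose also that $\gamma<1/3$. The following hold for every initial weight and state.*

*(i) If $J<K$, then (7) determines $Q_{w^*}$ uniquely, and $w_k$ converges almost surely to a solution.*

*(ii) If $J>K$, then $\sup_k\|w_k\|=\infty$ almost surely.*

**Theorem 3.** *Consider AMQ1 with lowest-index ties, the behavior pair (5), and Assumption 1. Fix $\gamma\in(0,1/2]$ and a sufficiently large $\lambda$. Let $c_2=2\lambda$ and fix any $c_1>0$. Take $m$ sufficiently large and $\mu_2=\dots=\mu_m=1$. Then, for all sufficiently small $1/\mu_1$ and $C_0$, equation (7) has no solution, and $w_k$ converges with probability zero.*

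The list (2) repeats features and is not normalized, so it does not literally meet the hypotheses of [1, Theorem 1]. The next statement closes this gap.

**Corollary 1.** *For every $\gamma\in(0,1)$ there is an instance with $3m$ linearly independent features that satisfies Assumptions 1–4 of [1], for which (7) has no solution and $w_k$ converges with probability zero.*

The mechanism behind Theorems 1 and 2 is a feedback loop. The frequent states $0$ and $e_i$ determine the slope $p$. Extrapolating this slope overestimates the value of the rare state $\mathbf 1$, so the curvature $s$ becomes negative. The approximator then undervalues successful attacks, and the attack weight $u$ rises to compensate. By (4), this raises $V(0)$ but not $V(e_i)$, which increases the slope again. The gain around the loop is $J/K$.

Section III-A relates the iterates to bounded solutions of the mean ODE. Section III-B computes that ODE in light traffic. Sections III-C and III-D analyze its equilibria and its dynamics.

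### A. From the iterates to the mean ODE

Write the mean ODE of (6) as $\dot z=h(z,\xi)$. For AMQ2, with $n_i=s_i-p_i$, it reads

$$
\dot c=m\langle1\rangle,\quad \dot v=m\langle b\rangle,\quad \dot u=m\langle a\rangle,\quad
\dot p_i=2\langle y_i+\psi_i\rangle,\quad \dot n_i=2\langle\psi_i\rangle. \tag{10}
$$

Equation (7) is equivalent to $h(z,1)=0$. A *history* is a solution of the ODE that is defined and bounded on $(-\infty,0]$. The following lemma covers every system in this paper.

**Lemma 1.** *Suppose that $\mu_i\ge1$, $\lambda\le m/8$, $\lambda C_0\le1/8$, the features have polynomial growth, and Assumption 1 holds. Then (5) satisfies Assumption 3 of [1]. Moreover, almost surely:*

*(i) if $z_k$ is unbounded, there is a nonzero history with $\xi=0$;*

*(ii) if $z_k$ is bounded, each of its limit points lies on a solution with $\xi=1$ that is bounded on $\mathbb R$;*

*(iii) if $z_k$ converges, its limit solves (7).*

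*Proof.* Let $U(x)=\sum_i2^{x_i}$. The generator satisfies

$$
\mathcal LU\le\lambda(1/m+C_0)U-\tfrac12(U-m)\le-\tfrac14U+\tfrac m2 .
$$

This is the drift condition of [1], and (5) gives every action positive probability.

The total transition rate is bounded above and away from zero. Thus $U$ has geometric drift for the irreducible jump chain, and by Jensen's inequality so does $U^{1/2}$. It follows that $\sup_k\mathbb EU(x_k)<\infty$. Also, Poisson's equation for any function of order $U^{1/2}$ has a solution of order $U^{1/2}$ [18, Theorem 17.4.2].

Let $Y_k=(x_k,a_k,b_k,x_{k+1})$, and let $F$ have polynomial growth. Then $F(Y_k)-\mathbb EF$ is a martingale difference of bounded variance plus $\hat F(x_k)-\hat F(x_{k+1})$, with $\hat F=O(U^{1/2})$. Martingale convergence and summation by parts show that $\sum_k\eta_k(F(Y_k)-\mathbb EF)$ converges almost surely.

The update has the form $z_{k+1}=z_k+\eta_kH(z_k,1,Y_k)$. The map $H$ is positively homogeneous in $(z,\xi)$, and has a Lipschitz constant $L(Y)$ of polynomial growth. Fix a sample path on which the series above converges for $F=L$ and for $F=H(z,\xi,\cdot)$ at all rational $(z,\xi)$. Interpolate $z_k$ at the times $t_k=\sum_{l<k}\eta_l$.

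For (i), choose $k_j$ with $\|z_{k_j}\|=\max_{k\le k_j}\|z_k\|\to\infty$. Shift $t_{k_j}$ to zero and divide the path by $\|z_{k_j}\|$. The resulting paths are bounded by one at negative times and obey the recursion with $\xi_j=1/\|z_{k_j}\|\to0$.

On a time interval of length $t$, the sum of $\eta_kL(Y_k)$ tends to $t\,\mathbb EL$. The paths are therefore asymptotically equicontinuous, and a subsequence converges locally uniformly. Approximating the limit by step functions with rational values shows that the sums of $\eta_kH$ converge to the integral of $h$. The limit is a history with $\xi=0$ and $\|z(0)\|=1$.

The same argument without rescaling gives (ii). In case (iii), the limiting solution is constant. ∎

### B. The mean ODE in light traffic

Let $P_0$ be the kernel that moves $0$ to a uniformly chosen $e_i$, and otherwise removes a job from a uniformly chosen busy server. Put $r_0(0)=0$ and $r_0(x)=\|x\|_1/|\{i:x_i>0\}|$ for $x\ne0$. Define

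$$
R(x)=\xi r_0(x)+\gamma P_0V(x)-f(x)-v\beta(1|x).
$$

We use $\mathbb E_0$ and $\langle\cdot\rangle_0$ for the following law. The state is $0$ with probability $1/2$ and each $e_i$ with probability $1/(2m)$. The actions are $a=0$ and $b\sim\beta(\cdot|x)$, the reward is $r_0$, and the next state follows $P_0$.

Let $X_t$ follow $P_0$ from $X_0=\mathbf 1+e_i$, and let $T$ be the step of the first departure from server $i$. It is uniform on $\{1,\dots,m\}$. Put

$$
\kappa=\frac{m-2}{m-1},\qquad
\Gamma_i=\kappa R(X_0)+\mathbb E\sum_{1\le t<T}R(X_t),\qquad
S=-\frac1m\sum_is_i .
$$

**Lemma 2.** *Under Assumption 2, there are positive numbers $\omega_1,\omega_2,\omega_3=o(1)$, independent of $(z,\xi)$, such that for bounded $(z,\xi)$,*

$$
\begin{aligned}
\langle\chi\rangle&=\langle\chi\rangle_0+o(1),\qquad \chi\in\{1,y_1,\dots,y_m,b\},\\
\big\langle\textstyle\sum_i\psi_i\big\rangle&=\omega_1\big(R(\mathbf 1)+o(1)\big),\\
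\langle\psi_i-\psi_j\rangle&=\omega_2\big(\Gamma_i-\Gamma_j+o(1)\big),\\
\langle a\rangle&=\omega_3\Big(R(0)+\tfrac qm\textstyle\sum_iR(e_i)+(1+q)(\tau S-u)+o(1)\Big).
\end{aligned} \tag{11}
$$

*Each remainder vanishes at $(z,\xi)=0$ and has Lipschitz constant $o(1)$.*

*Proof.* A stationary expectation is the expected sum over an excursion from $0$, divided by the expected excursion length. An excursion with $l$ arrivals has $2l$ steps and at most $4^{l-1}$ possible orders of arrivals and departures. Each order has probability at most $\lambda^{l-1}$.

For any summand of polynomial growth, excursions with at least $l$ arrivals therefore contribute $O(\lambda^{l-1})$. Those that also contain an attack contribute $O(C_0\lambda^{l-1})$. In particular, the expected length is $2+o(1)$. These estimates apply to Lipschitz constants as well, since $\Delta$ has a Lipschitz constant of polynomial growth.

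Excursions with one arrival and no attack give the first line of (11). The action costs disappear because $c_1/\lambda,\,c_2/\lambda\le\varepsilon$.

In the next two lines we may discard all excursions with an attack, because $C_0=o(\lambda^m)$. Without attacks, every $\psi_i$ is zero until all servers are busy. An excursion with exactly $m$ arrivals can contribute only at $\mathbf 1$, where each $\psi_i=1/m$. Such an excursion has probability $(1+o(1))\lambda^{m-1}/(m-1)!$. This gives the second line, with $\omega_1=\lambda^{m-1}/(2(m-1)!)$.

Without attacks, $\psi_i\ne\psi_j$ requires a queue of length two, and hence at least $m+1$ arrivals. The leading excursions rise directly to some $\mathbf 1+e_l$ and then drain. For each $l$ they have probability $(1+o(1))\lambda^m/(m\cdot m!)$. At $\mathbf 1+e_l$ we have $\psi_l=1$, and every other $\psi_i$ equals $1/(m-1)$. At later states with $x_l=2$, the vector $\psi$ equals $e_l$. At all remaining states its coordinates are equal. This gives the third line, with $\omega_2=\lambda^m/(2m\cdot m!)$.

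For the last line, only excursions with one arrival matter. An attack at $0$ has probability $C_0$ and limiting mean error $R(0)-u$. An attack at $e_i$ has probability $C_0q$ and limiting mean error $R(e_i)-u-qD(e_i)$. Since

$$
D(e_i)=s_i+p_i-\frac1{m-1}\sum_{j\ne i}p_j,
$$

the average of the $D(e_i)$ is $-S$. Take $\omega_3=C_0/2$ and use $q^2=(1+q)\tau$. ∎

Call $z$ *fitted* if $\langle\chi\rangle_0=0$ for $\chi\in\{1,y_1,\dots,y_m,b\}$.

**Lemma 3.** *Let $g_1=\frac1m\sum_ig(s_i)$ and $g_2=\frac1m\sum_jg\big(\frac1{m-1}\sum_{i\ne j}s_i\big)$. A point is fitted if and only if $v=0$, all $p_i$ equal a common $p$, and*

$$
(1+\gamma)p=\xi+\gamma g_1,\qquad (1-\gamma)c=\xi+\gamma u^+-(2-\gamma)p. \tag{12}
$$

*At a fitted point, $R(0)=R(e_i)=0$ and*

$$
R(\mathbf 1)=S-A\xi-\gamma(Ag_1+g_2). \tag{13}
$$

*There is also a constant $B_0=B_0(m)>0$ such that, at a fitted point with $d=s_i-s_j\ge0$,*

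$$
\Gamma_i-\Gamma_j\le B_0\big(-(1-\gamma)d+\gamma\min\{u^+,2d\}\big). \tag{14}
$$

*Suppose instead that $V$ is replaced by the linear rule*

$$
V(x)=f(x)+u\,\mathbb I\{x\in\{0,\mathbf 1\}\}+\vartheta_xv,\qquad \vartheta_x\in[0,1]. \tag{15}
$$

*Then the same statements hold with $u^+,g_1,g_2$ replaced by $u$, and with the minimum in (14) omitted.*

*Proof.* Let $\bar p$ be the mean of the $p_i$. We have

$$
f(0)=c+\bar p,\qquad f(e_i)=c+2\bar p+\kappa(p_i-\bar p).
$$

Since $\kappa>0$, the features $1,y_i$ span all functions on $\{0,e_1,\dots,e_m\}$. Their equations therefore say that $R(0)=R(e_i)=0$. Moreover, whatever $V$ is,

$$
\langle b-\beta(1|x)\rangle_0=-v\,\mathbb E_0[\beta(0|x)\beta(1|x)]. \tag{16}
$$

So the remaining equation says that $v=0$. Next, $R(e_i)-R(e_j)=-\kappa(p_i-p_j)$, so the $p_i$ agree. Then $D(e_i)=s_i$, and

$$
R(e_i)=\xi+\gamma(c+p+u^+)-c-2p,\qquad
R(0)=\gamma(c+2p+u^+-g_1)-c-p.
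$$

These vanish exactly when (12) holds.

At a fitted point, $f(x)=c+p(\|x\|_1+1)+\sum_is_i\psi_i(x,0,0)$. For $x\in\{0,1\}^m\setminus\{0,\mathbf 1\}$, the number $D(x)$ is the average of $s_i$ over the busy servers. Hence

$$
R(\mathbf 1)-R(e_i)=S-(1-\gamma)(m-1)p-\gamma g_2,
$$

which gives (13).

For (14), we keep only the terms of $\Gamma_i$ that depend on $i$. The value $f(X_0)$ contributes $\kappa s_i$. For $1\le t<T$, the value $f(X_t)$ contributes $s_i$, and $V(X_t)$ contributes $s_i-g(2s_i)$. The terminal value $V(X_T)$ contributes $-g(D(X_T))$. Since $\mathbb E(T-1)=\frac{m-1}2$ and $\mathbb E(T-2)^+=\frac{(m-1)(m-2)}{2m}$,

$$
\Gamma_i=\text{const}-B_0s_i+\gamma B_1\big(s_i-g(2s_i)\big)-\gamma\,\mathbb E\,g(D(X_T)),
$$

where

$$
B_0=\kappa^2+\frac{m-1}2,\qquad
B_1=\kappa\frac{m-1}m+\frac{(m-1)(m-2)}{2m}=\frac{m-1}2-\frac1m .
$$

Couple the chains for $i$ and $j$ by exchanging the two labels. Their terminal states differ only if $j$ departs before $i$ in the first chain, which has probability $1/2$. In that case the two values of $D$ differ by at most $d$. The terminal expectations thus differ by at most $\frac12\min\{u^+,d\}$.

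Also $|g(2s_i)-g(2s_j)|\le\min\{u^+,2d\}$. For $m\ge3$ we have $B_0-B_1=\kappa^2+1/m\ge1/2$, and (14) follows.

Under (15) with $v=0$, the calculation is the same, with $u$ in place of $u^+$ and of each $g(D(x))$ for $x\notin\{0,\mathbf 1\}$. The $g$-terms of $\Gamma_i$ then do not depend on $i$. ∎

### C. Proof of Theorem 1 and Corollary 1

*Part (i).* We prove that, for small $\varepsilon$,

$$
h(z,\xi)=0,\quad \xi\ge0\quad\Longrightarrow\quad (z,\xi)=0. \tag{17}
$$

Suppose this fails along a sequence $\varepsilon\to0$. Normalize the zeros to have norm one and pass to a limit. By Lemmas 2 and 3, the limit is fitted and satisfies

$$
S=A\xi+\gamma(Ag_1+g_2)\ge0,\qquad u=\tau S,\qquad
\max_is_i-\min_is_i\le\frac{\gamma u}{1-\gamma}.
$$

If $-s_i\ge u$ for all $i$, then $g_1=g_2=\tau S$. Otherwise the last inequality gives $-s_i\le u/(1-\gamma)$ for all $i$. In that case $g(D)\ge-(1-\gamma)D$ for every average $D$ of the $s_i$, so $g_1,g_2\ge(1-\gamma)S$. In both cases,

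$$
S\ge A\xi+J\min\{\tau,1-\gamma\}\,S .
$$

The coefficient of $S$ on the right exceeds one, so $S=\xi=0$. Then $u=0$, all $s_i=0$, and (12) gives $z=0$. This contradiction proves (17). Lemma 1(iii) completes part (i).

*Part (ii).* Let $S^*=A/(1-\tau J)$. Let $z^*$ be the fitted point with $\xi=1$, $s_i=-S^*$, and $u=u^*=\tau S^*$. Let $F(z)\in\mathbb R^{2m+3}$ collect the leading terms in (11), without the factors $\omega_l$ and with $j=m$ in the third line. Lemma 3 gives $F(z^*)=0$.

The map $F$ involves $V$ at finitely many states. At those other than $0$ and $\mathbf 1$, the point $z^*$ has $D(x)\le-S^*<-u^*<0$. Solving the matrix game (4) near $z^*$ gives

$$
V(x)=\begin{cases}f(x)+u-v^-,&x\in\{0,\mathbf 1\},\\[2pt] f(x)-\big(1+u/D(x)\big)v^-,&\text{at the other states.}\end{cases} \tag{18}
$$

Thus $F(z)=M(z-z^*)+O(|v|)$, where $M$ is the linear map obtained from (15) with $\vartheta=0$ and $\xi=0$. By Lemma 3, a vector in the kernel of $M$ is fitted, has equal $s_i$, and satisfies $S=Ju$ and $u=\tau S$. It is therefore zero, and $M$ is invertible.

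Let $F_\varepsilon=F+o(1)$ be the exact rescaled equations, and put $\Psi(z)=z-M^{-1}F_\varepsilon(z)$. Then $\|\Psi(z)-z^*\|\le C|v|+o(1)$ for a constant $C$. Identity (16) holds for both (4) and (15), so the $v$-coordinate of $M^{-1}F(z)$ is exactly $v$. The $v$-coordinate of $\Psi(z)$ is therefore $o(1)$.

For each small $\rho>0$ and all sufficiently small $\varepsilon$, the map $\Psi$ sends $\{|v|\le\rho,\ \|z-z^*\|\le(C+1)\rho\}$ into itself. Brouwer's theorem gives a solution $z^*+o(1)$ of (7).

At $z^*$ we have $f(0)=\gamma f(e_i)$ and $f(e_i)=1+\gamma(f(0)+u^*)$. Hence

$$
f(e_i)=\frac{1+\gamma u^*}{1-\gamma^2},\qquad 1+\gamma u^*=\frac{K-\gamma}{K-J}.
$$

Now start the true game at $0$ or $e_i$. Under any strategies, any fixed number of steps alternate between empty and one-job states with probability $1-o(1)$. The rewards at these states are $o(1)$ and $1+o(1)$. The $k$th reward is always at most $k+2$ in absolute value. Thus $Q^*(e_i,a,b)\to1/(1-\gamma^2)$ and $Q^*(0,a,b)\to\gamma/(1-\gamma^2)$. This proves (9). ∎

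*Proof of Corollary 1.* Since $J\to\infty$ with $m$, we can fix an instance of part (i). Give server $i$ the features $y_i/3$ and $(y_i+2\psi_i)/3$, and one more feature. For $i=1,2,3$, the extra features are $1/3$, $a/3$, and $b/3$. For $i\ge4$, the extra feature is one third of the indicator of the triple $(iNe_1,0,0)$, where $N$ is a large integer.

These $3m$ functions are nonnegative and linearly independent. Those of server $i$ sum to at most $(x_i^2+3x_i+3)/3\le e^{x_i}$. Their increments in $x$ are $O(1+\|x\|)$, while their total size is of order $\|x\|^2$ at large states. Thus the growth and gradient conditions in Assumption 2 of [1] hold.

Suppose the enlarged equation has a solution, and let $z$ be its AMQ2 part. No two of the states $iNe_1$ are adjacent. The equation for an indicator therefore makes its coefficient equal to the mean error of $z$ at that triple, which is $O(N^2)(1+\|z\|)$.

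The indicators affect only transitions into or out of these states. By the drift bound in Lemma 1, such transitions have probability $O(2^{-N})$. Hence $\|h(z,1)\|=O(N^42^{-N})(1+\|z\|)$. But (17), homogeneity, and compactness bound $\|h(z,1)\|/(1+\|z\|)$ away from zero. This is a contradiction for large $N$. Lemma 1(iii) finishes the proof. ∎

### D. Proof of Theorem 2

We repeatedly use an elementary maximum principle. Let $y$ be bounded and Lipschitz on $(-\infty,0]$ or on $\mathbb R$. For every $\eta>0$, there is a time at which $y>\sup y-\eta$ and $\dot y>-\eta$. Otherwise, following $y$ backward from a nearly maximal point would take it above its supremum. Since $\eta$ is arbitrary, the principle applies however small the factors $\omega_l$ are.

Let $\gamma'=\gamma/(1+\gamma)$, and define

$$
\nu=-\frac1m\sum_in_i-\frac{\xi}{1+\gamma},\qquad
G(\nu,u)=\min\Big\{\frac{\nu}{1+\gamma'},u\Big\}^+,\qquad
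\Sigma(\nu,u)=\nu-\gamma'G(\nu,u).
$$

The function $G$ is nondecreasing in both arguments, $\Sigma$ is increasing in $\nu$, and $G=\min\{\Sigma,u\}^+$. At a fitted point with equal $s_i$, equation (12) gives $S=\Sigma$ and $g_1=g_2=G$.

**Lemma 4.** *Let $\gamma<1/3$ and $0\le\xi\le1$. Let $z(\cdot)$ solve (10) on $(-\infty,0]$ or on $\mathbb R$, with $\sup\|z\|\le1$. Uniformly over such solutions and over time, $z(t)$ is within $o(1)$ of the fitted point with equal $s_i$ and the same $(\nu,u)$. Moreover, for constants $\omega,\omega'>0$,*

$$
\dot\nu=\omega\big(A\xi+(J+\gamma')G-\nu+o(1)\big),\qquad
\dot u=\omega'\big(\tau\Sigma-u+o(1)\big). \tag{19}
$$

*Proof.* By (10) and (11),

$$
\frac{d}{dt}(p_i-p_j)=-\frac{\kappa^2}{m}(p_i-p_j)+o(1).
$$

The maximum principle gives $p_i-\bar p=o(1)$.

Let $\hat z(t)$ be the fitted point with the same $n_i$ and $u$ as $z(t)$. Its slope solves

$$
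(1+\gamma)\hat p=\xi+\frac\gamma m\sum_i\min\{u^+,(n_i+\hat p)^-\}.
$$

The right side is nonincreasing in $\hat p$, so $\hat z$ is unique and Lipschitz in $(n,u)$. Since $\dot n$ and $\dot u$ are $o(1)$, the path $\hat z$ has speed $o(1)$.

Put $\tilde c=c-\hat c$ and $\tilde p=\bar p-\hat p$. Up to $o(1)$ in its coefficients, $Q-\hat Q$ equals

$$
\tilde Q=\tilde c+\tilde p\sum_i(y_i+\psi_i)+vb .
$$

Let $W=(\tilde c^2+v^2)/(2m)+m\tilde p^2/4$. Since $\hat z$ is fitted, for almost every $t$,

$$
\dot W=\langle\tilde Q\rangle_0+o(1)
=\gamma\,\mathbb E_0\big[\tilde Q\,(V-\hat V)(x')\big]-\mathbb E_0\tilde Q^2+o(1).
$$

The conditional means of $\tilde Q$ at $0$ and at $e_i$ are $Z_0=\tilde c+\tilde p+v/2$ and $Z_1=\tilde c+2\tilde p+(1-q)v$. Thus

$$
2\,\mathbb E_0\tilde Q^2=Z_0^2+Z_1^2+\big(\tfrac14+q(1-q)\big)v^2\ge Z_0^2+Z_1^2+0.48\,v^2 .
$$

The value of a matrix game changes by at most the largest change of an entry. The entries of $\tilde Q$ at $0$ are $Z_0\pm v/2$. At $e_i$ they are $Z_1-(1-q)v$, $Z_1+qv$, and $2Z_1-Z_0-(\frac32-2q)v$. Consequently, up to $o(1)$,

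$$
\begin{aligned}
2\,\mathbb E_0\big[\tilde Q\,(V-\hat V)(x')\big]
&\le|Z_0|\big(|Z_0|+2|Z_1|+q|v|\big)+|Z_1|\big(|Z_0|+\tfrac12|v|\big)\\
&\le2.81Z_0^2+1.75Z_1^2+0.56v^2\le6\,\mathbb E_0\tilde Q^2 .
\end{aligned}
$$

Hence $\dot W\le-(1-3\gamma)\mathbb E_0\tilde Q^2+o(1)$. The form $\mathbb E_0\tilde Q^2$ is positive definite in $(\tilde c,\tilde p,v)$. The maximum principle gives $W=o(1)$, so $z=\hat z+o(1)$.

Finally, let $d=n_i-n_j=\hat s_i-\hat s_j$. Whenever $d\ge0$, (14) gives

$$
\dot d\le2\omega_2\big(-B_0(1-3\gamma)d+o(1)\big).
$$

So all these differences are $o(1)$. Substituting into (11) and (13) gives (19). ∎

We now prove the theorem. By homogeneity, we may normalize any nontrivial bounded solution so that $\max\{\xi,\sup\|z\|\}=1$.

*Part (i): location of the histories.* Take normalized histories along a sequence $\varepsilon\to0$. Pass to a subsequence on which $\xi$ and the suprema and infima of $\nu$ and $u$ converge. Denote the limiting suprema by $\overline\nu,\overline u$, and let $\overline G,\overline\Sigma$ be the values of $G,\Sigma$ at that pair. Use underlines for the infima.

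The maximum principle, (19), and the monotonicity of $G$ and $\Sigma$ give

$$
\overline\Sigma\le A\xi+J\overline G,\quad \overline u\le\tau\overline\Sigma,\qquad
\underline\Sigma\ge A\xi+J\underline G,\quad \underline u\ge\tau\underline\Sigma .
$$

The first pair implies $\overline G\le\tau\overline\Sigma^+$, and hence $\overline\Sigma\le\xi S^*$. The second implies $\underline\Sigma\ge0$ and $\underline G\ge\tau\underline\Sigma$, and hence $\underline\Sigma\ge\xi S^*$. Since $\nu=\Sigma+\gamma'G$,

$$
\overline u\le\tau\xi S^*\le\underline u,\qquad
\overline\nu\le(1+\gamma'\tau)\xi S^*\le\underline\nu .
$$

By Lemma 4, every normalized history is therefore $\xi z^*+o(1)$, uniformly in time. The normalization then keeps $\xi$ away from zero. So for small $\varepsilon$ there is no nonzero history with $\xi=0$, and every history with $\xi=1$ equals $z^*+o(1)$.

*Part (i): uniqueness.* Suppose $z$ and $z'$ are distinct histories with $\xi=1$, and put $\zeta=(z-z')/\sup\|z-z'\|$. Both lie in the region where (18) holds, and both have $v=o(1)$. Their normalized difference of values is therefore given, up to $o(1)$, by (15) applied to $\zeta$, with time-dependent $\vartheta_x\in[0,1]$. By the Lipschitz statement of Lemma 2, $\zeta$ satisfies (10) and (11) with $\xi=0$ and this linear rule.

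The proof of Lemma 4 applies to $\zeta$. The equation for $p_i-p_j$ does not involve $V$. By the last part of Lemma 3, the fitted point is a linear function of $(n,u)$ that does not depend on $\vartheta$, and (14) holds without its last term. The bounds on $V-\hat V$ remain valid because, under (15), this difference is a convex combination of entries of $Q-\hat Q$.

Thus the coordinates of $\zeta$ satisfy (19) with $\xi=0$, $G=u$, and $\Sigma=\nu-\gamma'u$. The maximum principle gives

$$
\sup|\nu|\le(J+\gamma')\sup|u|+o(1),\qquad
(1+\tau\gamma')\sup|u|\le\tau\sup|\nu|+o(1).
$$

Since $\tau J<1$, both suprema are $o(1)$. Then $\zeta=o(1)$, contradicting $\sup\|\zeta\|=1$.

The equilibrium from Theorem 1(ii) is therefore the only history with $\xi=1$. Lemma 1(i) shows that the iterates are bounded, and Lemma 1(ii) shows that they converge to this equilibrium.

*Part (ii).* By Lemma 1(ii), it suffices to exclude normalized solutions that are bounded on all of $\mathbb R$. Choose $\sigma\in(K+\gamma',J+\gamma')$ and put $\ell=\min\{u,\nu/\sigma\}$. When $\ell>0$, we have $\ell\le G\le u$. By (19),

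$$
\begin{aligned}
\nu=\sigma\ell&\ \Longrightarrow\ \dot\nu\ge\omega\big((J+\gamma'-\sigma)\ell-o(1)\big),\\
u=\ell&\ \Longrightarrow\ \dot u\ge\omega'\big((\tau(\sigma-\gamma')-1)\ell-o(1)\big).
\end{aligned}
$$

Both coefficients of $\ell$ are positive. If $\ell$ ever exceeded a sufficiently large multiple of the error, it would grow without bound. Hence $\sup\ell\le o(1)$.

At suitable nearly maximal points of $u$, the maximum principle gives $\nu\ge\Sigma\ge Ku-o(1)$. Therefore $\sup u\le o(1)$, and so $G=o(1)$. Equation (19) now yields $\nu=A\xi+o(1)$ and $u=\tau A\xi+o(1)$ at all times. Thus $\xi$, $\nu$, and $u$ are all $o(1)$. Lemma 4 gives $z=o(1)$, contradicting the normalization. ∎

## IV. Numerical Illustration

The numbers in this section are evaluations of (8) and (9), not simulations.

**Table I.** Solvability of (7) for AMQ2 under Assumption 2, for small $\varepsilon$.

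| $\gamma$ | A solution exists | No solution exists |
|---|---|---|
| 0.01 | $3\le m\le445$ | $m\ge446$ |
| 0.10 | $3\le m\le53$ | $m\ge54$ |
| 0.25 | $3\le m\le28$ | $m\ge29$ |
| 0.50 | $3\le m\le24$ | $m\ge25$ |
| 0.75 | $3\le m\le34$ | $m\ge35$ |
| 0.90 | $3\le m\le74$ | $m\ge194$ |

In the first three rows, the columns also separate almost sure convergence from almost sure unboundedness.

For fixed $m\ge26$, the function $J$ is increasing in $\gamma$ on $(0,1/3)$ and crosses $K$ once. The crossing point satisfies $\gamma_m\sim(e+\sqrt e)/m$. Hence a guarantee for AMQ2 that covers all discount factors up to some bound, and all parameters allowed in [1], can have a bound of at most $\gamma_m$.

Convergence does not ensure accuracy. At $\gamma=1/4$, the factor (9) is $1.08$ for $m=3$, $1.22$ for $m=6$, $3.25$ for $m=20$, and $61.4$ for $m=28$. Yet the same features can represent $Q^*$ on the triples in (9) with error $o(1)$.

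## V. Concluding Remarks

Stable traffic and natural features do not make AMQ convergent, however small the discount factor. In light traffic, adding identical servers is enough to remove the fixed point.

The examples are asymptotic and need very rare exploratory attacks. We give no explicit bound on $\varepsilon$, and the growth of the weights may be too slow to observe. The results do not contradict the three- and six-server experiments of [1].

We have not determined the exact solvability threshold for $\gamma>1-\tau$, or whether Theorem 2 extends to $\gamma\ge1/3$. It also remains open whether keeping $C_0$ bounded away from zero yields a guarantee that is uniform in $m$.

## Appendix: Proof of Theorem 3

Here $y_i=x_i+\delta_i$ with lowest-index ties. Equations (3) and (4) hold with $s_i=0$ and $D(x)=p_{I^+}-p_{I^-}$, where $I^+$ and $I^-$ are the first longest and first shortest queues.

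*Step 1: a finite limiting chain.* Fix $m\ge8\lambda$, and let $1/\mu_1$ and $C_0$ tend to zero. The drift bound in Lemma 1 gives $\mathbb EU\le2m$ in continuous time. Transitions other than departures from server 1 have total rate at most $\lambda+m$. Each run of departures from server 1 follows such a transition, from a state $x$ say, and has at most $\|x\|_1+1$ steps. The stationary jump chains therefore have uniformly bounded polynomial moments.

Their laws converge to that of a chain on $\{0,1\}^m$ in which a job at server 1 leaves at the next step, with reward zero. Let $N=\sum_{j\ge2}x_j$. Detailed balance gives, with a common normalizing constant,

$$
\pi(x_1=0,N)\propto\Big(1-\frac Nm\Big)(\lambda+N)\frac{\lambda^N}{N!},\qquad
\pi(x_1=1,N)\propto\frac{\lambda^{N+1}}{m\,N!}. \tag{20}
$$

Given $(x_1,N)$, the set of busy servers among $2,\dots,m$ is uniform.

The quantities $\langle1\rangle$, $\langle b\rangle$, $\langle y_j\rangle$, and $\langle a\rangle/C_0$ converge uniformly for bounded $(z,\xi)$. By homogeneity and compactness, it suffices to show that, for large $m$, their limits have no common zero $(z,\xi)\ne0$ with $\xi\ge0$. Suppose such zeros exist along a sequence $m\to\infty$.

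*Step 2: normalization.* In the limiting chain, $y_1=1+\mathbb I\{x=\mathbf 1\}$ when $a=0$. Put

$$
c'=c+p_1-\frac{\gamma(u^+-v^-)}{1-\gamma},\qquad
\tilde f(x)=c'+p_1\mathbb I\{x=\mathbf 1\}+\sum_{j\ge2}p_jy_j(x,0,0).
$$

For $a=0$, equation (4) gives

$$
\Delta=\xi r+\gamma\tilde f(x')-\gamma g(D(x'))-\tilde f(x)-vb .
$$

Let $\varrho=\max\{\xi,|c'|,|v|,u^+,|p_2|,\dots,|p_m|\}$, so that $|g|\le\varrho$. The equation $\langle y_1-1\rangle=0$ reads

$$
p_1=-(1-\gamma)\sum_{j\ge2}p_j+O(\varrho). \tag{21}
$$

If $\varrho=0$, then $p_1=0$, the equation for $a$ gives $u=0$, and the zero is trivial. So we normalize $\varrho=1$. Then $p_1=O(m)$. By (20), the term $p_1\mathbb I\{x=\mathbf 1\}$ is negligible in every expectation below.

*Step 3: the slopes agree.* For $j\ge3$, the event $\{y_j=1\}$ has probability of order $1/m$, and differs from $\{x_j=1\}$ by $O(m^{-2})$. Given $x_j=1$, transitions in which another specified server is busy contribute $O(1/m)$ to the mean of $\Delta$.

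Compare the equations for $y_i$ and $y_j$, where $i,j\ge3$, by exchanging the two labels. Let

$$
\rho=\mathbb P(x'_j=1\mid x_j=1)\longrightarrow\frac{2\lambda}{2\lambda+1}<1 .
$$

Outside the exceptional transitions, the two values of $g$ agree if the conditioned job departs. Otherwise they differ by at most $d=\max_{i,j\ge3}|p_i-p_j|$. Hence

$$
(1-\gamma\rho)\,d\le\gamma\rho\,d+O(1/m).
$$

Since $\gamma\le1/2$, we get $d\to0$. Pass to a subsequence on which $\xi$, $c'$, $v$, $u^+$, and $p_2$ converge, $p_3\to p$, and $g(p_3-p_1)\to g_0$.

*Step 4: the sign of the slope.* By (20), the limiting $N$ is a Poisson($\lambda$) variable plus an independent fair bit. It moves to $N'=N+1$ with probability $\lambda/(\lambda+N)$, and to $N'=N-1$ otherwise. The equations for $1$, $b$, and $\sum_{j\ge2}y_j$ show that

$$
\xi r-\gamma g_0\,\mathbb I\{N'\ge1\}-p(N-\gamma N')-vb-(1-\gamma)c',
\qquad r=\frac{N+2\lambda b}{\lambda+N},
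$$

is orthogonal to $1$, $b$, and $N$. Writing $[F]=\mathbb E\operatorname{Cov}(N,F\mid b)$, we obtain

$$
p\,[N-\gamma N']=\xi\,[r]-\gamma g_0\,[\mathbb I\{N'\ge1\}].
$$

For large $\lambda$, the event $b=0$ is exponentially rare. Given either value of $b$, the mean of $N$ is of order $\lambda$, and the event $N\le1$ is exponentially rare. It follows that $[N-\gamma N']\sim(1-\gamma)\lambda$ and $[r]\to-1/4$. Also,

$$
[\mathbb I\{N'\ge1\}]=\sum_b\mathbb P(N'=0,b)\big(\mathbb E[N\mid b]-1\big)
$$

is positive and exponentially small. Thus $p=-k_1\xi-k_2g_0$, where $k_1>0$ is of order $1/\lambda$ and $k_2>0$ is exponentially small.

The mean error vanishes given either value of $b$. Subtracting the two conditional means gives $|v|\le C\xi+|g_0|/2$ for large $\lambda$, with $C$ independent of $\lambda$. Since $g_0\ge-v^+$, we have $g_0\ge-2C\xi$. So, for our fixed large $\lambda$, either $p<0$ or $\xi=g_0=0$.

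*Step 5: the attack equation.* If $x_1=0$ and $x\ne0$, then $D(x)=p_{I^+}-p_1$. A successful attack at such a state leaves server 1 idle, so the formula for $\tilde f$ still applies at the next state. States with $x_1=1$ have probability $O(1/m)$. The equation for $a$ therefore gives

$$
u=(\tau_\lambda+o(1))\,p_1+O(1),\qquad
\tau_\lambda=\frac{\mathbb E[q^{2N}\,\mathbb I\{N\ge1\}]}{\mathbb E[q^N]}>0 . \tag{22}
$$

The $O(1)$ term is $o(1)$ if the limits $\xi,c',v,p,g_0$ all vanish, because transitions involving servers 1 or 2 have probability $O(1/m)$.

If $p<0$, then (21) and (22) give $u\to+\infty$, contradicting $u^+\le1$. Hence $\xi=g_0=0$, and Step 4 gives $p=v=c'=0$.

If $u^+$ had a positive limit $u_\infty$, then (22) would give $p_1\to u_\infty/\tau_\lambda$. This would force $g_0=\min\{u_\infty,u_\infty/\tau_\lambda\}>0$. So $u^+\to0$, and $g\to0$ uniformly. The equation for $y_2$ then gives $(1-\gamma)|p_2|\le o(1)$.

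Every quantity in $\varrho$ thus tends to zero, contradicting $\varrho=1$. Hence (7) has no solution, and Lemma 1(iii) completes the proof. ∎
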